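# A SHORT PROOF OF THE BLOCK LANCZOS ERROR BOUNDS FOR THE EXTENDED TRUST-REGION SUBPROBLEM, WITH A CORRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the error bounds of Song and Yang for the block Lanczos method for the extended trust-region subproblem. As in their work, the linear constraints are assumed to have a solution in the interior of the trust region. Orthogonal projection onto the block Krylov subspace preserves feasibility, and this fact replaces the theory of linear regularity. The bound for the optimal value follows in full, with a constant that is no larger. For a unique global solution satisfying the second-order sufficient condition, the bound for the solution follows at every iteration for a suitable value of the penalty parameter in its constant. For an arbitrary admissible value the published inequality is false, as two planar examples show; we prove it near the solution under strict complementarity. The multiplier bound is recovered under its original hypotheses.

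**Key words.** extended trust-region subproblem, block Lanczos method, orthogonal projection, error bound, quadratic growth

**AMS subject classifications.** 90C20, 90C26, 65K05

## 1. Introduction.

The subject of this paper is the extended trust-region (ETR) subproblem

$$\min_{p\in\Omega}\ f(p):=\tfrac12p^TMp+q^Tp,\qquad \Omega:=\{p\in\mathbb R^n: Ap=\beta,\ Bp\le\gamma,\ \|p\|\le\Delta\}, \tag{1}$$

with $M$ symmetric and possibly indefinite. The block Lanczos method of Song and Yang [11] approximates a global solution $p^*$ of (1) by a global solution $p_k$ of

$$\min_{p\in\Omega\cap\mathcal K_k}f(p),\qquad \mathcal K_k:=\operatorname{span}\{\mathcal C,M\mathcal C,\dots,M^{k-1}\mathcal C\},\quad \mathcal C:=[q,A^T,B^T]. \tag{2}$$

Without linear constraints, this is the generalized Lanczos method of Gould et al. [5]. Error bounds for that case were obtained by Zhang, Shen, and Li [13] and developed further in [3, 4, 6]. Such bounds can be proved by comparing $p_k$ with a feasible Krylov vector close to $p^*$. Carmon and Duchi [3], for example, rescale a polynomial approximation of $p^*$. Rescaling does not, in general, respect linear constraints.

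For the ETR subproblem, let $d_k$ be the distance from $p^*$ to $\mathcal K_k$. Let $L:=\|M\|+2\sigma^*$, where $\sigma^*$ is the multiplier of the norm constraint. The main theorem of Song and Yang [11, Theorem 4.2] states that

$$0\le f(p_k)-f(p^*)\le\frac{L}{2(1-\tau)}\,d_k^2 \tag{3}$$

and, under the second-order sufficient condition, that

$$\|p_k-p^*\|\le\sqrt{\frac{L+\varpi(\|B\|^2+\Delta^2)}{\theta_1^{**}(1-\tau)}}\;d_k. \tag{4}$$

Here $\tau\in[0,1)$ depends on the constraints, $\varpi>0$ is a penalty parameter that makes an augmented Hessian positive definite, and $\theta_1^{**}$ is the least eigenvalue of that Hessian (see section 2).

The argument in [11] is the only earlier one known to us. It first shows that the subspace, the polyhedron, and the ball are linearly regular. This takes a sum rule for normal cones [1], a dual characterization of linear regularity [8], and an angle estimate. A second normal cone argument then describes the point of $\Omega\cap\mathcal K_k$ nearest to $p^*$.

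We replace all of these steps by one observation: *the orthogonal projection of a feasible point onto $\mathcal K_k$ is feasible.* Evaluating $f$ at the projection of $p^*$ gives (3) without the factor $1/(1-\tau)$. Discarding an orthogonal component is a familiar device in subspace methods (see, e.g., Wang and Yuan [12]). Our comparison point is also the one reached in [11, Lemma 4.1], and we expand $f$ there as [11] does. The simplification comes from defining the point by a linear projection, so that its properties are immediate.

Inequality (4) needs a correction. In [11], $\varpi$ is introduced by an existence statement, so (4) has two readings.

- *For a suitable $\varpi$,* we prove (4) for all $k$. We assume here that the global solution is unique, which is implicit in [11] and cannot be omitted.
- *For every $\varpi$ that makes the augmented Hessian positive definite,* (4) is false, even for strictly convex $f$. We prove it under explicit additional inequalities, which hold near $p^*$ under strict complementarity.

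Section 2 fixes the notation, and section 3 contains the projection lemma. The error bounds are proved in section 4. Section 5 gives the counterexamples, and section 6 concludes.

## 2. Notation and preliminary results.

Norms are Euclidean or spectral, $b_i^T$ is the $i$th row of $B$, and $I(p):=\{i:b_i^Tp=\gamma_i\}$. For each of the finitely many distinct subspaces $\mathcal K_k$, we fix an arbitrary global solution $p_k$ of (2). We disregard the trivial case in which $\Omega$ is a single point. The standing assumption of [11] is in force throughout.

*Assumption* 2.1. The set $\{p:Ap=\beta,\ Bp\le\gamma\}$ is nonempty, and its point $\hat p$ of least norm satisfies $\tau:=\|\hat p\|/\Delta<1$.

This is Slater's condition, so there are KKT multipliers $\sigma^*\ge0$, $\lambda^*$, and $\mu^*\ge0$. With $M^*:=M+\sigma^*I_n$, they satisfy

$$M^*p^*+q+A^T\lambda^*+B^T\mu^*=0,\qquad \mu^{*T}(\gamma-Bp^*)=0,\qquad \sigma^*(\Delta-\|p^*\|)=0. \tag{5}$$

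Let $J:=I(p^*)$, and let $B_J$ consist of the rows of $B$ indexed by $J$. Put $u:=p^*$ if $\|p^*\|=\Delta$ and $u:=0$ otherwise, and define

$$U:=[u,A^T,B_J^T],\qquad M^{**}:=M^*+\varpi UU^T.$$

The least eigenvalues of $M^*$ and $M^{**}$ are $\theta_1^*$ and $\theta_1^{**}$. We call $\varpi>0$ *admissible* if $\theta_1^{**}>0$.

The *second-order sufficient condition* (SOSC) [9, Theorem 12.6] requires that $w^TM^*w>0$ for every $w\ne0$ with

$$Aw=0,\qquad B_Jw\le0,\qquad u^Tw\le0,\qquad \nabla f(p^*)^Tw=0. \tag{6}$$

By (5), it implies that $M^*$ is positive definite on $\ker U^T$. The latter property guarantees that an admissible $\varpi$ exists [2, Lemma 1.25]. *Strict complementarity* means that $\mu_i^*>0$ for all $i\in J$, and that $\sigma^*>0$ if $\|p^*\|=\Delta$.

We shall use the usual expansion of the Lagrangian. For $p\in\Omega$ and $s:=p-p^*$,

$$2\big(f(p)-f(p^*)\big)=s^TM^*s+\sigma^*\big(\|p^*\|^2-\|p\|^2\big)-2\mu^{*T}Bs\ \ge\ s^TM^*s. \tag{7}$$

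Indeed, by (5) and $As=0$, the left side equals $s^TMs-2\sigma^*p^{*T}s-2\mu^{*T}Bs$, and $-2p^{*T}s=\|s\|^2+\|p^*\|^2-\|p\|^2$. The inequality follows from feasibility and complementarity.

The *growth constant* of (1) is

$$c:=\inf_{p\in\Omega,\ p\ne p^*}\frac{2(f(p)-f(p^*))}{\|p-p^*\|^2}. \tag{8}$$

By (7), $c\ge\theta_1^*$. The next lemma is standard (compare the proof of [9, Theorem 12.6]).

**LEMMA 2.1.** *If $p^*$ is the only global solution of* (1) *and the SOSC holds, then $c>0$.*

*Proof.* Otherwise the quotient in (8) tends to zero along feasible points $x_j=p^*+t_jw_j$ with $t_j>0$, $\|w_j\|=1$, and $w_j\to w$. Then $f(x_j)\to f(p^*)$, so $t_j\to0$ by compactness and uniqueness. Feasibility gives the first three relations in (6), and $(f(x_j)-f(p^*))/t_j\to0$ gives the fourth. But (7) gives $w^TM^*w\le0$, contrary to the SOSC. ∎

## 3. Projection onto the Krylov subspace.

Let $P_k$ be the orthogonal projector onto $\mathcal K_k$, and let $h_k:=p^*-P_kp^*$, so that $\|h_k\|=d_k$.

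**LEMMA 3.1.** *If $p\in\Omega$, then $P_kp\in\Omega\cap\mathcal K_k$ and $BP_kp=Bp$.*

*Proof.* The columns of $A^T$ and $B^T$ lie in $\mathcal K_k$, so $AP_k=A$ and $BP_k=B$. Also $\|P_kp\|\le\|p\|\le\Delta$. ∎

## 4. Error bounds.

### 4.1. The optimal value and the optimal solution.

The following is the main theorem. Part (i) implies (3), and part (ii) implies (4) for a suitable $\varpi$.

**THEOREM 4.1.** *Let Assumption* 2.1 *hold.*

(i) *For every $k$,*

$$0\le f(p_k)-f(p^*)\le\tfrac12Ld_k^2.$$

(ii) *If $p^*$ is the only global solution and the SOSC holds, then, for every $k$,*

$$\|p_k-p^*\|\le\sqrt{L/c}\;d_k. \tag{9}$$

*In this case there is also an admissible $\varpi$ such that $\|p_k-p^*\|\le\sqrt{L/\theta_1^{**}}\,d_k$ for every $k$.*

*Proof.* (i) By Lemma 3.1, $P_kp^*$ is feasible for (2) and $Bh_k=0$. Since $\|p^*\|^2-\|P_kp^*\|^2=d_k^2$, the identity in (7) gives

$$0\le2\big(f(p_k)-f(p^*)\big)\le2\big(f(P_kp^*)-f(p^*)\big)=h_k^TMh_k+2\sigma^*d_k^2\le Ld_k^2. \tag{10}$$

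(ii) By (8) and (10), $c\|p_k-p^*\|^2\le Ld_k^2$. With Lemma 2.1, this proves (9).

To choose $\varpi$, note first that the last inequality in (10) is strict when $p_k\ne p^*$. Indeed, in that case $Ld_k^2>0$ by (9), and equality would force $Mh_k=\|M\|h_k$. Since $M^*p^*\in\mathcal K_k$ by (5), we would get $0=h_k^TM^*p^*=(\|M\|+\sigma^*)d_k^2>0$.

As there are finitely many points $p_k$, (9) therefore remains true with some $c'>c$ in place of $c$. Now $\theta_1^{**}$ is continuous in $\varpi$, equals $\theta_1^*<c'$ at $\varpi=0$, and is positive for some $\varpi>0$. Hence $0<\theta_1^{**}\le c'$ for some $\varpi>0$, as required. ∎

*Remark* 4.1. The quantitative content of (ii) is (9). Its proof applies, with the same constant, to every subspace that contains the columns of $A^T$ and $B^T$. If $M^*$ is positive definite, $c$ may be replaced by $\theta_1^*$. If $\operatorname{rank}U<n$, then $\theta_1^{**}\le\|M^*\|\le L$, so (9) implies (4) for every admissible $\varpi\ge L^2/(c\Delta^2)$.

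*Remark* 4.2. In [11] the SOSC is defined by reference to [9] and then paraphrased as positive definiteness of $M^*$ on $\ker U^T$, which is weaker in general. The last assertion of (ii) also holds under this weaker condition. To see this, take the infimum in (8) only over the finitely many points $p_k\ne p^*$ (if there are none, there is nothing to prove). It is at least $\theta_1^*$ and is positive by uniqueness, so the same proof applies.

When $\varpi$ is prescribed, (4) needs a further hypothesis. The following one suffices.

**THEOREM 4.2.** *Let Assumption* 2.1 *hold, and let $\varpi$ be admissible. Put $r_i:=b_i^T(p^*-p_k)$ and $t:=u^T(p^*-p_k)$. If*

$$\varpi r_i\le2\mu_i^*\quad(i\in J),\qquad \varpi t\le2\sigma^*,\qquad t<\frac{2\theta_1^{**}\Delta^2}{L+\varpi\Delta^2}, \tag{11}$$

*then*

$$\|p_k-p^*\|\le\sqrt{\frac{L+\varpi\Delta^2}{\theta_1^{**}}}\;d_k,$$

*and hence* (4) *holds. Under strict complementarity,* (11) *holds whenever $p_k$ lies in a neighborhood of $p^*$ that does not depend on $k$.*

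*Proof.* Let $s:=p_k-p^*$ and $g:=\|p^*\|^2-\|p_k\|^2$. For $i\in J$ we have $r_i\ge0$, so $\varpi r_i^2\le2\mu_i^*r_i$. If $\|p^*\|=\Delta$, then $g\ge0$ and $2t=g+\|s\|^2$, so

$$\varpi t^2\le\sigma^*g+\tfrac12\varpi t\|s\|^2.$$

This is also true if $\|p^*\|<\Delta$, because then $t=\sigma^*=0$. By (7) and (10),

$$\theta_1^{**}\|s\|^2\le s^TM^*s+\varpi t^2+\varpi\sum_{i\in J}r_i^2\le Ld_k^2+\tfrac12\varpi t\|s\|^2.$$

The last condition in (11) says that $\theta_1^{**}-\frac12\varpi t>\theta_1^{**}L/(L+\varpi\Delta^2)$, and the bound follows. The final assertion holds because $r_i\le\|b_i\|\|s\|$ and $t\le\|u\|\|s\|$. ∎

### 4.2. The multipliers.

The point $P_k\hat p$ is a Slater point for (2). Hence there are multipliers $\tilde\sigma_k\ge0$, $\tilde\lambda_k$, and $\tilde\mu_k\ge0$ with $\tilde\mu_k^T(\gamma-Bp_k)=0$, $\tilde\sigma_k(\Delta-\|p_k\|)=0$, and

$$P_k(Mp_k+q)+\tilde\sigma_kp_k+A^T\tilde\lambda_k+B^T\tilde\mu_k=0. \tag{12}$$

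The next result is [11, Theorem 4.5] with a constant that is no larger. The proof condenses the one given there and uses the same angle estimate.

**THEOREM 4.3.** *Let Assumption* 2.1 *hold. Suppose that $\|p^*\|=\Delta$, that $U$ has full column rank, and that $I(p_k)\subseteq J$. Then*

$$\left\|\begin{pmatrix}\tilde\sigma_k-\sigma^*\\ \tilde\lambda_k-\lambda^*\\ \tilde\mu_k-\mu^*\end{pmatrix}\right\|\le\|(U^TU)^{-1}U^T\|\,\big(\|M\|+\sigma^*+\bar\sigma\big)\,\|p_k-p^*\|,\qquad \bar\sigma:=\frac{\|M\|\Delta+\|q\|}{\Delta\sqrt{1-\tau^2}}.$$

*Proof.* Let $w:=A^T\tilde\lambda_k+B^T\tilde\mu_k$. Then $w^T(p_k-\hat p)=\tilde\mu_k^T(\gamma-B\hat p)\ge0$, so $w^Tp_k\ge-\tau\Delta\|w\|$. If $\tilde\sigma_k>0$, then $\|p_k\|=\Delta$, and (12) gives

$$(\|M\|\Delta+\|q\|)^2\ge\|\tilde\sigma_kp_k+w\|^2\ge\tilde\sigma_k^2\Delta^2-2\tau\tilde\sigma_k\Delta\|w\|+\|w\|^2\ge(1-\tau^2)\tilde\sigma_k^2\Delta^2.$$

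Thus $\tilde\sigma_k\le\bar\sigma$ in all cases.

Both $\tilde\mu_k$ and $\mu^*$ vanish outside $J$. Let $z$ be the vector of multiplier differences with these zero entries deleted. Applying $P_k$ to the first equation in (5) and subtracting the result from (12) gives

$$Uz=-P_kM(p_k-p^*)-\tilde\sigma_k(p_k-p^*)-\sigma^*h_k.$$

Multiply by $(U^TU)^{-1}U^T$ and use $\|h_k\|\le\|p_k-p^*\|$. ∎

## 5. Counterexamples.

The derivation of (4) in [11] applies inequality (35) of that paper to $\|p_k-p^*\|$. That inequality bounds only the distance from $p^*$ to $\Omega\cap\mathcal K_k$. We now show that the step cannot be repaired for an arbitrary admissible $\varpi$.

In both examples, $p=(x,y)^T$, $\Delta=2$, the linear constraints are $0\le x\le1$, and $0<\varepsilon\le1/10$. Thus $\tau=0$ and $\|B\|^2=2$. The vector $q$ is a multiple of $(1,0)^T$, so $\mathcal K_1$ is the $x$-axis. Only the constraint $x\le1$ is active at $p^*$.

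We take $\varpi=4$, so that $M^{**}=M+\operatorname{diag}(4,0)$. For both matrices below, Gershgorin's theorem gives $\|M\|\le3$ and $\theta_1^{**}\ge1$. Inequality (4) would therefore imply

$$\|p_1-p^*\|\le\sqrt{27}\,d_1. \tag{13}$$

Including the term $\varpi p^*p^{*T}$ in $M^{**}$ for the inactive norm constraint cannot decrease $\theta_1^{**}$, so it would lead to (13) as well.

*Example* 5.1 (strict complementarity alone is not enough). Let

$$f=x(1-x)+(y-\varepsilon x)^2-\tfrac12\varepsilon^2x^2,\qquad M=\begin{pmatrix}\varepsilon^2-2&-2\varepsilon\\-2\varepsilon&2\end{pmatrix}.$$

On $\Omega$ we have $f\ge-\varepsilon^2/2$, with equality only at $p^*=(1,\varepsilon)^T$. The active constraint has multiplier $1+\varepsilon^2$. The cone (6) is the $y$-axis, so the SOSC holds. Since $f(x,0)=x(1-x)+\varepsilon^2x^2/2$ is positive on $(0,1]$, we have $p_1=0$. Hence $\|p_1-p^*\|>1$ while $d_1=\varepsilon$, and (13) fails.

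For $\varepsilon=0$, both $p^*=(1,0)^T$ and $p_1=0$ are global solutions, the SOSC still holds, and $d_1=0$. So uniqueness is needed in Theorem 4.1(ii).

*Example* 5.2 (convexity and closeness to $p^*$ are not enough). Let

$$f=(y-\varepsilon^2x)^2+\varepsilon^3(x^2-2x),\qquad M=\begin{pmatrix}2\varepsilon^3+2\varepsilon^4&-2\varepsilon^2\\-2\varepsilon^2&2\end{pmatrix}.$$

This function is strictly convex. Its unconstrained minimizer $p^*=(1,\varepsilon^2)^T$ is feasible, and all multipliers vanish. Minimizing on the $x$-axis gives $p_1=(1/(1+\varepsilon),0)^T$. Thus $\|p_1-p^*\|\to0$ as $\varepsilon\to0$, but

$$\frac{\|p_1-p^*\|}{d_1}\ge\frac1{\varepsilon(1+\varepsilon)}>9,$$

and (13) fails again.

The failure is not caused by the rank deficiency of $\mathcal C$. In Example 5.2, delete the constraint $x\ge0$ and add $z^2-z$ to $f$, where $z$ is a third variable. Then $\mathcal C$ has full column rank, both $p^*$ and $p_1$ have $z=1/2$, and the estimates above remain valid.

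## 6. Conclusion and future work.

The error analysis of the block Lanczos method for the ETR subproblem does not need linear regularity. Under Assumption 2.1, projecting $p^*$ onto $\mathcal K_k$ proves the bound for the optimal value. For a unique solution satisfying the SOSC, quadratic growth converts it into a bound for the solution. The published form (4) of that bound then holds for a suitable penalty parameter, but it can fail for other admissible ones.

It would be useful to have computable lower bounds on $c$ when $M^*$ is indefinite. Growth conditions for the classic trust-region subproblem are studied in [7]. With linear inequalities, Example 5.1 shows that such bounds must take account of competing local minimizers, whose role in the ETR subproblem is discussed in [10].
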